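\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{How Far Can Gossip Stray?\\ Network-Independent Bounds on Opinion Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip model of Frasca, Ravazzi, Tempo, and Ishii, prejudiced agents meet along
uniformly sampled edges. For a specific choice of weights, their opinions oscillate around the
equilibrium of a given stable Friedkin--Johnsen model. We determine how large the stationary
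oscillations can be with these weights, in the worst case over all networks. First, the variance
of an opinion is at most one third of the variance of the prejudices, weighted by their total
effects on that agent. The constant is attained, and for general row-stochastic weights the best
constant is one half. Second, suppose that a group has total effect at most $p$ on an agent. The
largest possible probability that the group accounts for half of the agent's current opinion is
$p^{\log_2\log_2(1/p)+O(1)}$ as $p\to0$. For general row-stochastic weights, this probability can
be of order $p$.
\end{abstract}

\section{Introduction}

Friedkin and Johnsen's model~\cite{FJ} predicts that a group settles at an equilibrium where each
opinion is a weighted mean of the members' prejudices. The weights, called total effects, are a
standard measure of social influence. Frasca, Ravazzi, Tempo, and Ishii~\cite{FRTI} replaced the
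synchronous rounds of this model by random pairwise meetings, and found update weights for which
the time averages of the opinions converge to the same equilibrium. The opinions themselves
generally keep moving, so a survey taken at one instant does not return the equilibrium. This
raises a question: knowing only the total effects and the prejudices, how wrong can the
synchronous prediction be at that instant?

Earlier work on such fluctuations follows two lines. The first describes them for a given system.
Acemoglu, Como, Fagnani, and Ozdaglar~\cite{ACFO} express second moments through two coupled
random walks, and evaluate them on special topologies and on ``highly fluid'' networks.
Second moments are used in~\cite{RHLD} to estimate influences, and in~\cite{PO} to compute
polarization in a related broadcast model. Fractal stationary laws appear in~\cite{ACFO,CC}. The
second line proves concentration under structural conditions, either for expected opinions on
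random graphs~\cite{XJ} or for the consensus value of dynamics without
prejudices~\cite{EPP,BCG}. As for bounds in terms of the total effects alone, we know only the
immediate ones. The variance of an opinion is at most the weighted variance of the prejudices,
and its tail obeys Markov's inequality. Neither can be improved in the class of models
of~\cite{ACFO}, which contains the voter model.

In this paper we show that the weights of~\cite{FRTI} force stronger bounds on every network in
which each agent is influenced by some prejudice. With these weights, the variance bound improves
by a factor of exactly three. The probability that a group of total effect $p$ temporarily
supplies half of an opinion decays faster than any power of $p$, and we find its worst-case order.
No condition is placed on size, degrees, reversibility, or mixing. The extremal networks for the
two problems are different: three agents suffice for the variance, whereas for the tail we use
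long chains of agents who merely repeat what they hear.

Our starting point is borrowed. The representation of moments by random walks that share their
clocks is used in~\cite{ACFO} for two walks and in~\cite{EPP} for many, and the three-agent
example is from~\cite{ACFO}. What we add are two estimates on these walks that hold in the
presence of arbitrary feedback. One bounds from below the effect of a separation of two walks,
even if they may meet again. The other is a supermartingale that weighs many walks according to
their ranks.

\subsection*{Paper organization}
Section~\ref{sect:models} recalls the two dynamics. Section~\ref{sect:results} states and
discusses the results, and Section~\ref{sect:analysis} proves them. The last section lists some
open questions.

\subsection*{Notation}
Throughout, $\G=(\V,\E)$ is a finite directed graph with a self-loop at each node. We write
$\neigh_i=\{j:(i,j)\in\E\}$, $d_i=|\neigh_i|$, and $D=\diag(d_i)$. Paths may have length zero.
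The symbol $\mathrm{Bin}(N,a)$ denotes a binomial variable with $N$ trials and success
probability $a$.

\section{Social influence and gossip}\label{sect:models}

\subsection{Friedkin and Johnsen's model}
Let $u\in\mathbb{R}^\V$ be the vector of prejudices, let $W$ be a row-stochastic matrix vanishing
outside $\E$, and let $\Lambda=\diag(\lambda_i)$ with $\lambda_i=1-W_{ii}$. The synchronous
dynamics is
\[
x(k+1)=\Lambda Wx(k)+(I-\Lambda)u .
\]
We call it \emph{stable} if every node has a path, along positive entries of $W$, to a node $j$
with $W_{jj}>0$. The opinions then converge to $(I-\Lambda W)^{-1}(I-\Lambda)u$.

\subsection{Gossip opinion dynamics}
In the model of~\cite{FRTI}, $x(0)=u$ and edges are drawn from $\E$ independently and uniformly.
When $(i,j)$ is drawn, only agent $i$ changes its opinion, according to
\begin{equation}\label{eq:gossip}
x_i(k+1)=h_i\big((1-\gamma_{ij})x_i(k)+\gamma_{ij}x_j(k)\big)+(1-h_i)u_i .
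\end{equation}
We put $H=\diag(h_i)$ and $\Gamma=(\gamma_{ij})$. An agent with $h_i=0$ and $d_i=1$ will be called
totally stubborn. The next two assumptions are those of~\cite{FRTI}, with the positivity of the
weights along the path made explicit.

\begin{assumption}\label{a:coeff}\rm
Each $h_i$ lies in $[0,1]$, and $\Gamma$ is row-stochastic and vanishes outside $\E$.
\end{assumption}

\begin{assumption}\label{a:path}\rm
Every node has a path, along positive entries of $\Gamma$, to a node $j$ with $h_j<1$.
\end{assumption}

Under these assumptions the expected dynamics is Schur stable, and the time averages converge to
\[
x^\star=Vu,\qquad V=\big(D(I-H)+H(I-\Gamma)\big)^{-1}D(I-H);
\]
see~\cite[Theorem~3 and Proposition~6]{FRTI}. The stochastic matrix $V$ collects the \emph{total
effects}. Moreover, $x(k)$ converges in distribution to a random vector $X$, whose law is the only
invariant law of~\eqref{eq:gossip}~\cite[Theorem~1]{RFTI}. For a Feller chain on a compact metric
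space with a unique invariant law, the empirical distributions converge weakly to that law almost
surely~\cite{Breiman}. Thus $X$ also describes how a single trajectory spends its time.

The \emph{Friedkin--Johnsen weights} of~\cite[Proposition~4]{FRTI} are defined from a stable $W$.
If $d_i=1$, then $h_i=0$ and $\gamma_{ii}=1$. Otherwise
\begin{equation}\label{eq:weights}
h_i=1-\frac{1-\lambda_i}{d_i},\qquad \gamma_{ij}=\frac{\lambda_iW_{ij}}{h_i}\quad(j\ne i),
\qquad \gamma_{ii}=1-\sum_{j\ne i}\gamma_{ij}.
\end{equation}
They satisfy Assumptions~\ref{a:coeff} and~\ref{a:path}, as well as
\[
D(I-H)=I-\Lambda,\qquad D(I-H)+H(I-\Gamma)=I-\Lambda W .
\]
Hence $x^\star$ is the synchronous equilibrium. The diagonal of the last identity shows that these
weights satisfy the following condition, which is the only further property of them that we use.

\begin{assumption}\label{a:FJ}\rm
For every $i\in\V$, the number $\ell_i:=d_i(1-h_i)+h_i(1-\gamma_{ii})$ is at most one.
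\end{assumption}

\subsection{Example from~\cite{ACFO}}\label{sect:example}
Let agent $o$ give weight $W_{oj}=1/2$ to each of two totally stubborn agents, whose prejudices are
$0$ and $1$. With the weights~\eqref{eq:weights}, each meeting with one of them moves $x_o$ halfway
towards $0$ or towards $1$. The binary digits of $X_o$ are therefore independent and fair, and
$X_o$ is uniform on $[0,1]$. Its variance is $1/12$. The two prejudices, weighted by their total
effects, have variance $1/4$.

\section{Size of the oscillations}\label{sect:results}

The disagreement among the prejudices that reach agent $i$ is measured by
\[
\sigma_i^2=\sum_{j\in\V}V_{ij}(u_j-x_i^\star)^2 .
\]
Our first result says that, with the Friedkin--Johnsen weights, no network converts more of this
disagreement into oscillation than the example above.

\begin{theorem}[Variance]\label{thm:variance}
Under Assumptions~\ref{a:coeff} and~\ref{a:path}, for every $u$ and every $i\in\V$:
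\begin{enumerate}
\item $\Var X_i\le\frac12\sigma_i^2$;
\item if Assumption~\ref{a:FJ} also holds, then $\Var X_i\le\frac13\sigma_i^2$.
\end{enumerate}
Neither constant can be lowered, and the second is attained with Friedkin--Johnsen weights.
\end{theorem}

The second result concerns large excursions. It applies to one opinion and to any weighted
average of opinions.

\begin{theorem}[Moments and tails]\label{thm:tail}
Let Assumptions~\ref{a:coeff}--\ref{a:FJ} hold, let $u\in[0,1]^\V$, let $\omega$ be a probability
vector on $\V$, and put $p=\omega^\top x^\star$. Then $\Exp[(\omega^\top X)^2]\le p^{3/2}$, and for
every integer $q\ge1$,
\begin{equation}\label{eq:moments}
\Exp\big[(\omega^\top X)^q\big]\le p^{\,\log_2(1+q/40)} .
\end{equation}
Consequently, if $p\le2^{-\kappa}$ with $\kappa>0$, then for every $s>0$,
\begin{equation}\label{eq:tail}
\Prob\big[\omega^\top X\ge e^{-s}\big]\le\Big(\frac{40\,e\,s}{\kappa}\Big)^{\kappa}.
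\end{equation}
\end{theorem}

Bounds~\eqref{eq:moments} and~\eqref{eq:tail} are optimal up to the numerical constants inside
them, in the following sense.

\begin{theorem}[Extremal networks]\label{thm:lower}
For each integer $\kappa\ge1$ there is a sequence of networks with Friedkin--Johnsen weights,
prejudices in $\{0,1\}$, and an agent $o$ with $x_o^\star=2^{-\kappa}=:p$, along which
\[
\Exp[X_o^q]\longrightarrow p^{\,\log_2(1+q)}\qquad\text{for every integer }q\ge1 .
\]
For each $s\in(0,\kappa]$, all but finitely many of these networks satisfy
\[
\Prob\big[X_o>e^{-s}\big]\ge\Big(\frac{s}{e\,\kappa}\Big)^{\kappa}.
\]
\end{theorem}

\subsection{Relating gossip and synchronous predictions}
We draw two consequences for the Friedkin--Johnsen weights.

The first concerns polarization. Let $P(x)$ be the empirical variance of the entries of $x$, and
let $P_0$ be the variance of the prejudices when agent $j$ has weight $|\V|^{-1}\sum_iV_{ij}$. If
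$V$ is doubly stochastic, $P_0$ is the initial polarization $P(u)$. The law of total variance
gives $P_0=P(x^\star)+|\V|^{-1}\sum_i\sigma_i^2$. Also,
$\Exp P(X)=P(x^\star)+\Exp P(X-x^\star)$, and the last term is at most $|\V|^{-1}\sum_i\Var X_i$.
Theorem~\ref{thm:variance} thus yields
\[
P(x^\star)\le\Exp P(X)\le P(x^\star)+\tfrac13\big(P_0-P(x^\star)\big).
\]
In this sense, gossip undoes at most one third of the depolarization predicted by the synchronous
model.

The second concerns minorities. Since~\eqref{eq:gossip} is linear, each $x_i(k)$ is a convex
combination of the prejudices, with random coefficients that do not depend on $u$. If $u$ is the
indicator of a group, then $X_i$ is the share of $i$'s current opinion that comes from the group,
and $x_i^\star$ is the group's total effect on $i$. Take $s=\ln2$, and use~\eqref{eq:tail} with
$\kappa=\log_2(1/p)$ and Theorem~\ref{thm:lower} with $\lceil\kappa\rceil$. The supremum over all
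networks, agents, and groups with $x_i^\star\le p$ satisfies
\[
\sup\Prob[X_i\ge1/2]=p^{\,\log_2\log_2(1/p)+O(1)}\qquad(p\to0).
\]
We have not optimized the constant $40$. At this threshold, \eqref{eq:tail} improves on Markov's
bound $2p$ only when $\kappa$ exceeds about $150$. For moderate $p$ one should use the second
moment, which gives $4p^{3/2}$.

\subsection{Example (continued)}\label{sect:example2}
The example of Section~\ref{sect:example} attains the constant $1/3$. We now modify it to show the
role of Assumption~\ref{a:FJ}. Let $u_o=0$, $h_o=h\in(0,1)$, and $d_o=d$, and let all other agents
be totally stubborn. Agent $o$ has $\gamma_{oj}=1$ for one neighbor $j$, whose prejudice is $1$.
Meeting $j$ resets $x_o$ to $h$, and any other update of $o$ multiplies $x_o$ by $h$. Therefore
$X_o=h^{r+1}$ with probability $d^{-1}(1-d^{-1})^r$ for $r\ge0$, and
\[
\Exp[X_o^q]=\frac{h^q}{d-(d-1)h^q},\qquad \sigma_o^2=x_o^\star(1-x_o^\star).
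\]
As $d\to\infty$, the ratio $\Var X_o/\sigma_o^2$ tends to $h/(1+h)$. Letting $h\to1$ shows that the
constant $1/2$ in Theorem~\ref{thm:variance} is optimal. For $h=1/2$ we get $x_o^\star=1/(d+1)$ and
$\Prob[X_o\ge1/2]=1/d$. So Theorem~\ref{thm:tail} fails without Assumption~\ref{a:FJ}.

\section{Analysis of the oscillations}\label{sect:analysis}

The proofs take five steps: (i) we represent moments by tokens moving on the graph; (ii) we bound
the variance by following two tokens; (iii) we reduce the moment bounds to an inequality about
two edges; (iv) we prove that inequality; (v) we construct the extremal networks.
Assumptions~\ref{a:coeff} and~\ref{a:path} are in force throughout.

\subsection{Moments and tokens}
For $j\in\neigh_i$, define
\[
b_{ij}=\begin{cases}h_i\gamma_{ij}&j\ne i,\\0&j=i,\end{cases}\qquad
c_i=1-h_i,\qquad t_{ij}=b_{ij}+c_i,\qquad a_{ij}=1-t_{ij}.
\]
The update~\eqref{eq:gossip} replaces $x_i$ by $a_{ij}x_i+b_{ij}x_j+c_iu_i$. Note that
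$\sum_{j\in\neigh_i}t_{ij}=\ell_i$, which is positive by Assumption~\ref{a:path}.

Add an absorbing site $\bar\imath$ for each $i\in\V$, and set $X_{\bar\imath}=u_i$. Put
$m(i)=x_i^\star$ and $m(\bar\imath)=u_i$. We let $q$ \emph{tokens} $Z_1,\dots,Z_q$ move as follows.
At each step, one edge $(i,j)$ is drawn uniformly. Each token located at $i$, independently of the
others, stays with probability $a_{ij}$, moves to $j$ with probability $b_{ij}$, and moves to
$\bar\imath$ with probability $c_i$. By Assumption~\ref{a:path}, all tokens are absorbed in finite
mean time. First-step analysis shows that a token started at $i$ ends at $\bar\jmath$ with
probability $V_{ij}$. In particular each $m(Z_r(k))$ is a martingale. With
\[
\delta_{ij}=m(j)-m(i),\qquad \bar\delta_i=m(\bar\imath)-m(i),\qquad
y_{ij}=b_{ij}\delta_{ij}+c_i\bar\delta_i ,
\]
this property reads
\begin{equation}\label{eq:balance}
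\sum_{j\in\neigh_i}y_{ij}=0 .
\end{equation}

\begin{lemma}[Duality, cf.~\cite{ACFO,EPP}]\label{lem:dual}
For tokens started at $z_1,\dots,z_q$,
\[
\Exp\prod_{r=1}^qX_{z_r}=\Exp\prod_{r=1}^q m(Z_r(\infty)).
\]
\end{lemma}
\begin{proof}
Apply one random update to $X$, which preserves its law, and expand the product. This shows that
the left side, as a function of $(z_1,\dots,z_q)$, is harmonic for the token chain. It equals
$\prod_r m(z_r)$ when all the $z_r$ are absorbing, and the claim follows by optional stopping.
\end{proof}

\subsection{Two tokens and the variance}
For two tokens, let $\Delta(k)=m(Z_2(k))-m(Z_1(k))$, and let $T\le\infty$ be the first time
$k\ge0$ at which they occupy the same site. Define
\[
R(z,z')=\Exp\big[\Delta(T)^2\mid Z_1(0)=z,\ Z_2(0)=z'\big].
\]
When a token leaves $i$, the increment of $m$ has mean zero and second moment
\[
v_i=\frac1{\ell_i}\sum_{j\in\neigh_i}\big(b_{ij}\delta_{ij}^2+c_i\bar\delta_i^{\,2}\big).
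\]

\begin{lemma}[Cost of a separation]\label{lem:separation}
For all sites $z,z'$ and all $i\in\V$,
\begin{gather*}
R(z,z')\ge\big(m(z)-m(z')\big)^2,\qquad R(i,\bar\imath)\ge\bar\delta_i^{\,2}+v_i,\\
R(i,z)\ge2\sqrt{v_i}\,|m(z)-m(i)| .
\end{gather*}
\end{lemma}
\begin{proof}
The first bound holds because $\Delta$ is a bounded martingale. For the others, start from $(i,z)$
with $z\ne i$, and put $\delta=m(z)-m(i)$. Let $T_0$ be the first time at which $Z_1$ leaves $i$ or
$Z_2$ arrives at $i$. These two events cannot occur at that same step, and $T_0$ is finite and at
most $T$. Let $F$ be the event that $Z_1$ leaves first, and let $\rho=\Prob[F]>0$.

Outside $F$ we have $\Delta(T_0)=0$. On $F$ we have $\Delta(T_0)=\Delta(T_0-1)-\xi$. Given the past
and the fact that $Z_1$ leaves at this step, $\xi$ has mean zero and second moment $v_i$. Optional
stopping gives $\Exp[\Delta(T_0-1);F]=\delta$. By the Cauchy--Schwarz inequality,
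\[
R(i,z)\ge\Exp[\Delta(T_0)^2]=\Exp[\Delta(T_0-1)^2;F]+\rho v_i
\ge\frac{\delta^2}{\rho}+\rho v_i\ge2|\delta|\sqrt{v_i}.
\]
For $z=\bar\imath$ we have $\rho=1$, which gives the remaining bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Start both tokens at $o\in\V$. Let $G_i$ be the expected number of times at which both are at $i$,
divided by $|\E|$, and define
\begin{align*}
S_i&=\sum_{j\in\neigh_i}y_{ij}^2,\\
Q_i&=\sum_{j\in\neigh_i}\big(a_{ij}b_{ij}R(i,j)+a_{ij}c_iR(i,\bar\imath)
+b_{ij}c_iR(j,\bar\imath)\big).
\end{align*}
When the tokens are apart, at most one moves, so $m(Z_1)m(Z_2)$ has zero drift. At $(i,i)$ its
drift is $S_i/|\E|$, by~\eqref{eq:balance}. The function $R$ is symmetric, vanishes on the
diagonal, and is harmonic off it. At $(i,i)$ its drift is $2Q_i/|\E|$. After absorption it equals
$\Delta(\infty)^2$, whose mean is $2(\sigma_o^2-\Var X_o)$ by Lemma~\ref{lem:dual}. Summing the
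drifts, we obtain
\[
\Var X_o=\sum_{i\in\V}G_iS_i,\qquad \sigma_o^2-\Var X_o=\sum_{i\in\V}G_iQ_i .
\]
It is thus enough to prove that $Q_i\ge S_i$ always, and that $Q_i\ge2S_i$ when $\ell_i\le1$. We
drop the index $i$.

Suppose that $\ell\le1$, and put $y=\sum_j|y_j|$. By~\eqref{eq:balance}, $|y_j|\le y/2$ for all
$j$. Hence $S\le y^2/2$ and $\sum_jt_j|y_j|\le y/2$. The Cauchy--Schwarz inequality gives
$y\le\ell\sqrt v\le\sqrt v$. By the last bound in Lemma~\ref{lem:separation},
\[
Q\ge2\sqrt v\sum_ja_j\big(b_j|\delta_j|+c|\bar\delta|\big)
\ge2\sqrt v\sum_j(1-t_j)|y_j|\ge y^2\ge2S .
\]

For general $\ell$, consider the variable taking the values $0,\delta_j,\bar\delta$ with
probabilities $a_j,b_j,c$. Two expressions for its variance give
\[
a_jb_j\delta_j^2+a_jc\bar\delta^{\,2}+b_jc(\delta_j-\bar\delta)^2
=b_j\delta_j^2+c\bar\delta^{\,2}-y_j^2 .
\]
Since $\sum_jb_j\le h$, we have $\sum_ja_j\ge(d-1)h$ and $\ell\le1+(d-1)c$. The first two bounds in
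Lemma~\ref{lem:separation} now give $Q\ge\ell v-S+(d-1)hcv$. It remains to show that
\begin{equation}\label{eq:half}
2S-\ell v\le(d-1)hcv .
\end{equation}
By~\eqref{eq:balance}, the $y_j$ are the numbers $b_j\delta_j$ minus their arithmetic mean, so
$S\le\sum_jb_j^2\delta_j^2$. If all $b_j\le1/2$, the left side of~\eqref{eq:half} is nonpositive.
Otherwise let $b=b_{j^*}>1/2$ and $z=b\,\delta_{j^*}^2$. All other $b_j$ are at most $1-b$, so
$S\le bz+(1-b)(\ell v-z)$, that is,
\[
2S-\ell v\le(2b-1)(2z-\ell v).
\]
Isolating $b\,\delta_{j^*}$ in~\eqref{eq:balance} and applying Cauchy--Schwarz gives
$bz\le(\ell-b)(\ell v-z)$, or $z\le(\ell-b)v$. Thus $2z-\ell v\le(\ell-1)v\le(d-1)cv$. As
$0<2b-1\le h$, we get~\eqref{eq:half}. The optimality of both constants was shown in
Section~\ref{sect:example2}.
\end{proof}

\subsection{Many tokens and their ranks}
Given exponents $\beta=(\beta_1,\dots,\beta_N)$ with $1\ge\beta_1\ge\dots\ge\beta_N>0$, define on
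$(0,\infty)^N$
\[
\Phi_\beta(\xi)=\min_{\pi}\prod_{r=1}^N\xi_{\pi(r)}^{\beta_r},
\]
where $\pi$ ranges over permutations. The minimum is attained by listing the entries in increasing
order. Write $|\beta|=\sum_r\beta_r$. We use two properties.
\begin{itemize}
\item[(M)] $\Phi_\beta(\xi\xi')\ge\Phi_\beta(\xi)\Phi_\beta(\xi')$, where $\xi\xi'$ is the
entrywise product.
\item[(J)] $\Phi_\beta$ is concave in each variable separately. Hence, for independent entries,
$\Exp\Phi_\beta(\xi)$ does not decrease when the entries are replaced, independently, by
conditional means.
\end{itemize}
Let $g_\beta(t,f)=\Exp\Phi_\beta(\xi)$, where the entries of $\xi$ are independent and equal $f$
with probability $t$, and $1$ otherwise. By (J),
\begin{equation}\label{eq:crude}
g_\beta(t,f)\le\big(1+t(f-1)\big)^{|\beta|}.
\end{equation}
We say that $\beta$ satisfies the \emph{two-edge inequality} if
\begin{equation}\label{eq:two}
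g_\beta(b,1+\tau)+g_\beta(a,1-\nu)\le2
\end{equation}
whenever $a,b,\nu\in(0,1)$, $a+b=1$, and $b\tau=a\nu$. By~\eqref{eq:crude} and concavity, this is
true whenever $|\beta|\le1$.

\begin{lemma}[Merging edges]\label{lem:merge}
Let $\beta$ satisfy the two-edge inequality. If finitely many numbers $t_j\ge0$ and $f_j>0$ satisfy
$\sum_jt_j\le1$ and $\sum_jt_j(f_j-1)=0$, then
\[
\sum_j\big(g_\beta(t_j,f_j)-1\big)\le0 .
\]
\end{lemma}
\begin{proof}
Indices with $t_j=0$ or $f_j=1$ contribute nothing. We may therefore assume that all $t_j>0$, that
$\sum_jt_j=1$, and that some $f_j\ne1$. Let $J$ be either $\{j:f_j>1\}$ or its complement. Both sets
are nonempty.

Give each of the $N$ coordinates an independent label, equal to $j$ with probability $t_j$. Let
$\xi^j$ equal $f_j$ on the coordinates labeled $j$, and $1$ elsewhere. For $j\in J$, the positive
numbers $\Phi_\beta(\xi^j)$ all lie on the same side of $1$. Weierstrass's product inequality and
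(M) give
\[
\sum_{j\in J}\big(\Phi_\beta(\xi^j)-1\big)\le\prod_{j\in J}\Phi_\beta(\xi^j)-1
\le\Phi_\beta\Big(\prod_{j\in J}\xi^j\Big)-1 .
\]
Take expectations and apply (J), conditioning each coordinate on whether its label is in $J$. We
get
\[
\sum_{j\in J}\big(g_\beta(t_j,f_j)-1\big)\le g_\beta(t_J,f_J)-1,\qquad
t_J=\sum_{j\in J}t_j,\quad f_J=\frac1{t_J}\sum_{j\in J}t_jf_j .
\]
Add the inequalities for the two choices of $J$ and use~\eqref{eq:two}.
\end{proof}

\begin{proposition}[Reduction to two edges]\label{prop:reduction}
Let $1\ge\alpha_1\ge\dots\ge\alpha_q>0$, and suppose that every block of consecutive entries of
$\alpha$ satisfies the two-edge inequality. Under the hypotheses of Theorem~\ref{thm:tail},
\[
\Exp\big[(\omega^\top X)^q\big]\le p^{|\alpha|}.
\]
\end{proposition}
\begin{proof}
Replacing each $u_i$ by $\varepsilon+(1-\varepsilon)u_i$ changes each $X_i$ in the same way. By
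letting $\varepsilon\to0$, we may assume that $m>0$ everywhere. We claim that
\[
\Psi(k)=\Phi_\alpha\big(m(Z_1(k)),\dots,m(Z_q(k))\big)
\]
is a supermartingale.

Rank the tokens by increasing value of $m$, breaking ties so that tokens at the same site are
consecutive. The tokens at an occupied node $i$ then receive a block $\beta$ of consecutive
exponents. If the edge $(i,j)$ is drawn, their values are multiplied by independent, identically
distributed factors $\xi_r$. We bound $\Psi(k+1)$ by permuting only these tokens, which gives
$\Psi(k+1)\le\Psi(k)\Phi_\beta(\xi)$.

A token leaves with probability $t_{ij}$, and given that it leaves, its factor has mean
\[
f_{ij}=1+\frac{y_{ij}}{t_{ij}\,m(i)}>0 .
\]
(Set $f_{ij}=1$ if $t_{ij}=0$.) By (J), $\Exp\Phi_\beta(\xi)\le g_\beta(t_{ij},f_{ij})$. The
contribution of node $i$ to the drift of $\Psi$ is therefore at most
\[
\frac{\Psi(k)}{|\E|}\sum_{j\in\neigh_i}\big(g_\beta(t_{ij},f_{ij})-1\big).
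\]
This is nonpositive by Lemma~\ref{lem:merge}, whose hypotheses are Assumption~\ref{a:FJ}
and~\eqref{eq:balance}. The claim is proved.

Since $m\le1$ and $\alpha_r\le1$, we have $\prod_rm(Z_r(\infty))\le\Psi(\infty)$.
Lemma~\ref{lem:dual} gives
\[
\Exp\prod_{r=1}^qX_{z_r}\le\Phi_\alpha\big(m(z_1),\dots,m(z_q)\big).
\]
Average over independent starting nodes with law $\omega$. By (J), the average of the right side
is at most $\Phi_\alpha(p,\dots,p)=p^{|\alpha|}$.
\end{proof}

\subsection{The two-edge inequality}
We need two elementary lemmas. The first rests on the covariance identity for binomial variables
that is familiar from Stein's method.

\begin{lemma}\label{lem:binomial}
Let $n_0\ge40$, $a\in(0,1)$, $b=1-a$, $Y=n_0+\mathrm{Bin}(N,a)$, and $\mu=n_0+aN$. Put
$Y_*=\mu-4abN/\mu$. Then $\Exp[Y^{-\theta}]\le Y_*^{-\theta}$ for $0\le\theta\le3$.
\end{lemma}
\begin{proof}
Note that $Y_*\ge n_0+\frac9{10}aN>0$. Write $M_r=\Exp[Y^{-r}]$, and let $Y'$ be $Y$ with one of
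its Bernoulli summands removed, so that $Y\le\frac{41}{40}Y'$. Summing the covariances of $Y^{-r}$
with the $N$ summands, we find
\[
\mu M_r-M_{r-1}=abN\,\Exp\big[(Y')^{-r}-(Y'+1)^{-r}\big]
\le r\Big(\frac{41}{40}\Big)^{r+1}abN\,M_{r+1}.
\]
For $r=4$ the numerical factor is less than $5$. Since $abN\le\mu$ and $M_5\le M_4/40$, we get
$M_4\le8M_3/(7\mu)$. For $r=3$ the factor is less than $7/2$, so
$\mu M_3-M_2\le4abNM_3/\mu$. Thus $Y_*M_3\le M_2\le M_3^{2/3}$, which is the claim for $\theta=3$.
Jensen's inequality gives the other values of $\theta$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\chi,\tau>0$ and $\zeta,\nu\in(0,1)$ satisfy
\[
\chi+2\zeta\ge1,\qquad \tau\chi\le\nu\zeta\Big(1+\frac{1-\zeta}{9}\Big).
\]
Then $F_+\le F_-$, where
\[
F_+=(1+\chi)^{\log_2(1+\tau)}-1,\qquad F_-=1-(1-\zeta)^{\min\{3,\,-\log_2(1-\nu)\}} .
\]
\end{lemma}
\begin{proof}
Put $\eta=\tau\chi$. Since $1+(1-\zeta)/9\le\zeta^{-1/9}$, we have
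\begin{equation}\label{eq:eta}
\eta\le\tfrac{10}9\nu\zeta,\qquad \eta\le\nu\zeta^{8/9}\le1 .
\end{equation}
The function $\varphi(x)=\log_2(1+x)/x$, extended by continuity at $0$, is decreasing on
$(-1,\infty)$. It satisfies
\[
\varphi(1)=1,\quad\varphi(\tfrac12)<1.17,\quad1.44<\varphi(0)<1.45,\quad
\varphi(-\tfrac14)>1.66,\quad\varphi(-\tfrac12)=2 .
\]

The quantity $F_+$ is symmetric in $\chi$ and $\tau$. Let $x$ be the larger of the two and $x'\le1$
the smaller. If $x\le1$, Bernoulli's inequality gives $F_+\le x'\log_2(1+x)$. If $x\ge1$, observe
that $w\mapsto(1+w)^{\log_2(1+x')}-1$ is concave, vanishes at $0$, and equals $x'$ at $1$. Hence
$F_+\le xx'$. In both cases,
\begin{equation}\label{eq:up}
F_+\le\eta\,\varphi(\min\{x,1\})\le\sqrt\eta\,\log_2(1+\sqrt\eta)\le\eta^{3/4}.
\end{equation}
The second step uses $\min\{x,1\}\ge\sqrt\eta$. The third uses $1+w^2\le2^w$ on $[0,1]$, which
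holds because $2^w-1-w^2$ is concave there and vanishes at the endpoints.

\emph{Case 1: $\nu\ge7/8$.} Here $F_-=1-(1-\zeta)^3$. If $\zeta\le1/2$, then
\[
F_-\ge\tfrac74\zeta\ge\tfrac{10}9\varphi(0)\zeta\ge F_+ .
\]
If $\zeta\ge1/2$, then $F_-\ge1-(1-\zeta)/4\ge\zeta^{1/4}\ge\eta^{3/4}\ge F_+$.

In the remaining cases $\nu<7/8$, so that
$F_-=1-2^{-\log_2(1-\zeta)\log_2(1-\nu)}$ is symmetric in $\zeta$ and $\nu$. Let $z$ be the larger
of the two and $z'$ the smaller.

\emph{Case 2: $\nu<7/8$ and $z'\ge1/2$.} Then $F_-\ge z$, while \eqref{eq:eta} and~\eqref{eq:up}
give $F_+\le z^{17/12}\le z$.

\emph{Case 3: $\nu<7/8$ and $z'<1/2$.} If $z\le1/2$, Bernoulli's inequality gives
$F_-\ge-z'\log_2(1-z)$. If $z\ge1/2$, observe that $w\mapsto1-(1-w)^{-\log_2(1-z')}$ is convex,
vanishes at $0$, and equals $z'$ at $1/2$. Hence $F_-\ge2zz'$. In both cases,
\[
F_-\ge\nu\zeta\,\varphi\big(-\min\{z,\tfrac12\}\big).
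\]
By hypothesis, $\chi\ge1/2$ or $\zeta\ge1/4$. These give, respectively,
\begin{align*}
F_+&\le\tfrac{10}9\varphi(\tfrac12)\,\nu\zeta\le\varphi(0)\,\nu\zeta\le F_-,\\
F_+&\le\tfrac{10}9\varphi(0)\,\nu\zeta\le\varphi(-\tfrac14)\,\nu\zeta\le F_- .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:two}
The two-edge inequality holds for
\begin{enumerate}
\item $\beta=(1,\frac12)$;
\item $\beta_r=\log_2\frac{n_0+r}{n_0+r-1}$, $r=1,\dots,N$, for all integers $n_0\ge40$ and
$N\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $y=b\tau=a\nu\in(0,a)$ and write $g=g_\beta$.

For the first claim, let $z=b+y\in(b,1)$. Using $(1-\nu)^{3/2}\le1-\nu$, we compute
\begin{align*}
g(a,1-\nu)&\le b^2+(2ab+a^2)(1-\nu)=1-(1+b)y,\\
g(b,1+\tau)&=a^2+(2a+z)\sqrt{bz}=1+by+y\,\frac{(2a+z)\sqrt b}{\sqrt z+\sqrt b}.
\end{align*}
So it suffices that $(1-2b+z)\sqrt b\le\sqrt z$. This holds at $z=b$, and at $z=1$ because
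$2(1-b)\sqrt b\le2\sqrt{b(1-b)}\le1$. It holds in between by concavity.

For the second claim, put $n_1=n_0+N$, so that $|\beta|=\log_2(n_1/n_0)$. The case $|\beta|\le1$
has been settled, so assume that $n_1\ge2n_0$. In $\Phi_\beta$, entries above $1$ receive the last
exponents and entries below $1$ receive the first ones. These sums of exponents telescope. With $Y$
as in Lemma~\ref{lem:binomial}, we obtain
\begin{equation}\label{eq:g}
\begin{aligned}
g(b,1+\tau)&=\Exp\big[(n_1/Y)^{\log_2(1+\tau)}\big],\\
g(a,1-\nu)&=\Exp\big[(n_0/Y)^{-\log_2(1-\nu)}\big].
\end{aligned}
\end{equation}

Suppose first that $\tau\ge7$. An entry that equals $1+\tau$ with probability $b$ can be generated
in two stages: mark it with probability $b'=y/7$, and raise a marked entry to $1+\tau$ with
probability $7/\tau$. A marked entry has mean $8$, so $g(b,1+\tau)\le g(b',8)$ by (J). Apply the
first formula in~\eqref{eq:g} and Lemma~\ref{lem:binomial} with $(1-b',b')$ in place of $(a,b)$.
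The corresponding $Y_*$ satisfies $n_1-Y_*\le\frac{11}{10}b'N\le n_1y/6$. Therefore
\[
g(b,1+\tau)\le(1-y/6)^{-3}\le(1-y/2)^{-1}\le1+y .
\]
By~\eqref{eq:crude}, $g(a,1-\nu)\le(1-y)^{|\beta|}\le1-y$, and~\eqref{eq:two} follows.

Suppose now that $\tau<7$. Define $\chi>0$ and $\zeta\in(0,1)$ by $1+\chi=n_1/Y_*$ and
$1-\zeta=n_0/Y_*$. Since $n_0/Y\le1$, lowering the second exponent in~\eqref{eq:g} to at most $3$
can only increase the expectation. Lemma~\ref{lem:binomial} then gives
\[
g(b,1+\tau)\le1+F_+,\qquad g(a,1-\nu)\le1-F_- .
\]
It remains to check the hypotheses of Lemma~\ref{lem:scalar}. The condition $\chi+2\zeta\ge1$ is
equivalent to $n_1\ge2n_0$. Next,
\[
\chi=\frac{bN}{Y_*}\Big(1+\frac{4a}{\mu}\Big),\qquad
\zeta=\frac{aN}{Y_*}\Big(1-\frac{4b}{\mu}\Big).
\]
Hence $aN/Y_*\le\frac{10}9\zeta$. Also, $1/\mu\le1/Y_*\le(1-\zeta)/40$. Since $\tau=\nu a/b$,
\[
\tau\chi=\nu\Big(\zeta+\frac4\mu\cdot\frac{aN}{Y_*}\Big)
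\le\nu\zeta\Big(1+\frac{1-\zeta}9\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Apply Proposition~\ref{prop:reduction} to $\alpha=(1,\frac12)$, and then to
$\alpha_r=\log_2\frac{40+r}{39+r}$ for $r=1,\dots,q$. Every block either has sum at most one or is
covered by Proposition~\ref{prop:two}. The two values of $|\alpha|$ are $3/2$ and
$\log_2(1+q/40)$, which proves the moment bounds.

For the tail, take $q=\lfloor\kappa/s\rfloor$, so that $1+q/40\ge(1+q)/40\ge\kappa/(40s)$. By
Markov's inequality, which is trivial if $q=0$,
\[
\Prob\big[\omega^\top X\ge e^{-s}\big]\le e^{qs}(1+q/40)^{-\kappa}
\le e^\kappa(40s/\kappa)^\kappa .\qedhere
\]
\end{proof}

\subsection{Extremal networks}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take two totally stubborn agents $\mathsf0$ and $\mathsf1$, and agents $o=o_1,\dots,o_\kappa$. For
each $r<\kappa$, add a directed path of $L$ \emph{relays} leading from $o_r$ to $o_{r+1}$. In the
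matrix $W$, each relay gives weight $1$ to its successor. Each $o_r$ gives weight $1/2$ to
$\mathsf0$ and weight $1/2$ to its successor, which for $o_\kappa$ is agent $\mathsf1$. Agent
$\mathsf1$ has prejudice $1$, and all other prejudices are $0$. This model is stable and
$x_o^\star=2^{-\kappa}$. For the agents that are not totally stubborn, \eqref{eq:weights} gives
$h_i=1$ and $\gamma_{ij}=W_{ij}$.

By Lemma~\ref{lem:dual}, $\Exp[X_o^q]$ is the probability that $q$ tokens started at $o$ all reach
$\mathsf1$. If $q$ tokens are together at $o_r$, the probability that all move on to its successor
is $1/(q+1)$. Indeed, by the same lemma, it is the $q$-th moment of the uniform variable of
Section~\ref{sect:example}.

The tokens may enter the next path at different times, but the relays bring them together again.
To see this, let the edges ring at independent unit-rate Poisson times, which does not change the
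law of the sequence of moves, and make the path infinite. Tokens at the same relay move together
from then on, and no token overtakes another. After all have entered, the distance between the
first and the last is a symmetric simple random walk until it hits zero. By recurrence, all tokens
merge at an almost surely finite position. Hence the probability that they all enter a path of
length $L$ but fail to merge on it tends to zero as $L\to\infty$.

Applying this at each stage, we get
\[
\Exp[X_o^q]\longrightarrow(q+1)^{-\kappa}=p^{\,\log_2(1+q)}.
\]
These are the moments of a product of $\kappa$ independent uniform variables on $[0,1]$, so $X_o$
converges in law to that product. The negative logarithm of the product has a gamma distribution.
For $0<s\le\kappa$ we conclude that
\[
\lim_{L\to\infty}\Prob\big[X_o>e^{-s}\big]
=\int_0^s\frac{w^{\kappa-1}e^{-w}}{(\kappa-1)!}\,dw
>\frac{e^{-s}s^\kappa}{\kappa!}\ge\Big(\frac{s}{e\kappa}\Big)^\kappa .\qedhere
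\]
\end{proof}

\section{Conclusion and open problems}
The weights of~\cite{FRTI} were designed to reproduce Friedkin and Johnsen's equilibrium on
average. We have shown that they also limit the oscillations around it, uniformly over all stable
networks. The worst-case variance ratio is exactly one third, and a product of independent uniform
variables gives the worst-case order of the large excursions.

Two questions remain. We do not know the smallest constant that can replace $40$
in~\eqref{eq:moments}; Theorem~\ref{thm:lower} shows that it is at least $1$. Also, our extremal
networks rely on one-way relays, and it would be interesting to know whether symmetric influence
forces thinner tails.

\end{document}
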